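# Network Tomography from a Known Depth-First Ordering in One or Two Batches of Probes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Eriksson, Dasarathy, Barford and Nowak recover a routing tree on $N$ end hosts by placing the hosts in a depth-first search (DFS) ordering and then probing the $N-1$ neighboring pairs. The second step is non-adaptive. We ask what this lack of adaptivity costs when the ordering is known and the similarities satisfy only their Monotonic Condition. The goal is a tree containing every true cluster, which for a binary topology is the true tree.

We show that the neighboring pairs do not suffice, and we characterize the sets of pairs that do. The smallest has $N\log_2N-O(N)$ members. Two batches, however, need at most $7N$ probes, whatever the shape and degrees of the tree. More generally, for deterministic procedures with a pilot of $1\le m\le N$ probes, the optimal final batch has worst-case size $N\log_2(N/m)\pm O(N)$. When $m=o(N)$, randomization does not improve the leading term. With full adaptivity and unrestricted degrees, the deterministic worst-case cost is exactly $2N-4$ for $N\ge3$.

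## I. INTRODUCTION

Network tomography infers the tree of routes from a source to $N$ end hosts without help from the routers. A unicast probe estimates a similarity between two hosts, such as the correlation of their delays. Each estimate takes many packets, so the number of probed pairs matters. Their schedule also matters, because a probe chosen in the light of earlier results must wait for those results.

The approach of Eriksson, Dasarathy, Barford and Nowak [1] has two stages. The first finds a DFS ordering of the hosts. The second probes each host against its successor and builds the tree from these $N-1$ values. By [1, Thm. 1], the second stage should need only the Monotonic Condition, which says that each host is more similar to hosts with which it shares a longer path. The ordering would then remove all need for adaptivity, at linear cost.

This statement is correct under the margin assumption of [1], but it fails under the Monotonic Condition. We give a five-host counterexample in which the similarities are delay correlations. This raises a question that seems not to have been considered: *once a DFS ordering is known, how many probes does the tree require, and how adaptive must they be?*

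We answer it for exactly observed similarities that satisfy the Monotonic Condition. The output must contain every true cluster. This is exact recovery for binary trees, and it is the most the condition permits for other trees.

- **One batch.** A fixed set of pairs suffices exactly when every two non-neighboring hosts are both probed against some host between them. The smallest such set has $N\log_2N-O(N)$ pairs, even if the tree is known to be binary.
- **Two batches.** At most $7N$ probes suffice for every tree, with no bound on its depth or degrees.
- **The trade-off.** After a pilot of $1\le m\le N$ probes, a deterministic procedure needs a final batch of $N\log_2(N/m)\pm O(N)$ probes. Up to this error, each doubling of the pilot saves one probe per host. The upper bound uses a fixed pilot, and the lower bound allows a fully adaptive one. For $m=o(N)$, the leading term is also optimal among randomized procedures.
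- **Full adaptivity.** For $N\ge3$, $2N-4$ probes suffice. Deterministic procedures need this many as soon as routers with three children are allowed.

Section II reviews earlier work. Section III gives the model, the counterexample and two basic tools. Sections IV, V and VI treat one batch, a pilot followed by a batch, and sequential probing. Section VII compares the bounds, and Section VIII concludes. Two longer proofs are in the appendix.

## II. RELATED WORK

Without an ordering, a binary tree can be recovered under the Monotonic Condition from $O(N\log N)$ adaptive similarities [2]. There the condition is called Tight Clustering. The same bound holds for triplet queries, whereas non-adaptive procedures need $\Omega(N^3)$ triplets [3]. Afshar et al. [4] reconstruct trees of bounded degree with $O(N\log N)$ queries in $O(\log N)$ rounds, in related query models. Even with exact distances, the cost grows with the maximum degree [5]. Our upper bounds use the ordering and do not depend on the degree.

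Small determining sets of pairs are known when the measurements are exact tree distances. Yushmanov [6] uses $2N-3$ distances along a circular ordering, and Dress, Huber and Steel [7] study such sets in general. These results rely on additivity, which the Monotonic Condition does not provide. The clusters that the condition describes go back to Apresjan [8]; see also [9], [10]. Proposition 2(iii) below is the usual proof that such clusters are nested, restricted to probed pairs.

Our one-batch designs turn out to be two-hop spanners of the ordered line. These graphs arose in range queries [11], [12] and are also called 2-transitive-closure spanners [13]. The dyadic construction that we use is the classical one. The lower-bound recurrence of Alon and Schieber [12] gives about $\frac12N\log_2N$ edges. We refine their cut argument to obtain the matching leading constant, which we have not seen stated elsewhere.

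Three further ideas are borrowed. Weighting pairs by inverse distance, as in our randomized lower bound, follows Berman et al. [14]. Comparing a sparse sample first, to confine the remaining uncertainty to short blocks, comes from Valiant's parallel merging [15]. Our sequential procedure is a variant of merging reciprocal nearest neighbors [16].

## III. DFS ORDERINGS UNDER THE MONOTONIC CONDITION

Number the hosts $1,\dots,N$ along a DFS ordering, with $N\ge3$. Write $[p,q]=\{p,\dots,q\}$, and let $\log$ have base 2.

A *cluster* is the set of hosts below a node of the logical tree $T$. We identify $T$ with its family of clusters, all of which are intervals. Two sets *cross* if they meet and neither contains the other. Any family of nonempty sets that contains $[1,N]$ and the singletons, and has no crossing pair, is a tree.

Let $p_{a,b}$ be the number of logical routers shared by the paths to $a$ and $b$. A *probe* reveals one entry $s_{a,b}$ of a real symmetric matrix $S$.

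**Condition 1 (Monotonic Condition [1]):** For distinct hosts $a,b,c$, if $p_{a,b}>p_{b,c}$ then $s_{a,b}>s_{b,c}$.

We have $p_{a,b}>p_{b,c}$ exactly when some cluster contains $a$ and $b$ but not $c$. The condition therefore says that every cluster $C$ is *tight*:
$$s_{a,b}>s_{b,c}\qquad\text{for all distinct }a,b\in C\text{ and all }c\notin C.\tag{1}$$
An *instance* is a pair $(T,S)$ in which all clusters are tight intervals. It is *binary* if every internal node has two children.

**Definition 1:** A tree $\widehat T$ *resolves* the instance $(T,S)$ if $T\subseteq\widehat T$.

No further set can be added to a binary tree without a crossing, so in the binary case this means $\widehat T=T$. In general one cannot ask for equality, since deleting clusters from $T$ preserves Condition 1. A tree that resolves the instance has shared path classification rate 1 in the sense of [1].

**Proposition 1:** The neighboring similarities $s_{i,i+1}$ do not determine a binary tree under Condition 1. This holds even if $S$ consists of correlation coefficients of path delays and the link delays are independent.

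*Proof:* Take the tree $(((1,2),(3,4)),5)$. Let the delay covariance be 7 within $\{1,2\}$ and within $\{3,4\}$, 2 between these two sets, and 1 for pairs containing host 5. Give host 4 variance 8 and every other host variance 72. These numbers increase down the tree, so independent link delays realize them. The correlations are
$$S=\frac1{72}\begin{pmatrix}\cdot&7&2&6&1\\7&\cdot&2&6&1\\2&2&\cdot&21&1\\6&6&21&\cdot&3\\1&1&1&3&\cdot\end{pmatrix},$$
and $\{1,2\}$, $\{3,4\}$ and $[1,4]$ satisfy (1).

Now take the tree $((1,2),((3,4),5))$. Give every host variance 72, and put covariances $2,7,3,21$ at the clusters $[1,5],[1,2],[3,5],[3,4]$. This is also an instance. In both, the neighboring similarities are $(7,2,21,3)/72$. ∎

*Remark:* Condition 1 compares only pairs with a common host, while the procedure ORDEREDTOPO of [1] also compares disjoint pairs. The difficulty disappears under the $\delta$-Margin Condition of [1], which says that $s_{a,b}>s_{b,c}+\delta$ if and only if $p_{a,b}>p_{b,c}$. For a cluster $[p,q]$ and $p\le i<q<N$, that condition gives
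$$s_{i,i+1}\ge s_{i,q}-\delta>s_{q,q+1},$$
and the same holds at the left end. Merging neighbors in decreasing order of similarity then forms every cluster.

Our algorithms work by ruling intervals out. We view a set $G$ of probed pairs as a graph on the hosts.

**Definition 2:** An interval $C$ *survives* $G$ if the inequality in (1) holds whenever both $\{a,b\}$ and $\{b,c\}$ belong to $G$. For $c\ge a+2$, the graph $G$ *bridges* $(a,c)$ if some $b$ with $a<b<c$ is adjacent to both $a$ and $c$.

**Proposition 2:**

(i) Every cluster survives $G$.

(ii) A nonempty intersection of two survivors is a survivor.

(iii) If two intervals cross, their intersection is $[a+1,c-1]$, and $G$ bridges $(a,c)$, then they do not both survive.

*Proof:* Part (i) follows from (1). For (ii), a host outside the intersection is outside one of the two survivors, and that survivor supplies the inequality. For (iii), let $b$ be the bridging host. One interval contains $a,b$ but not $c$, and the other contains $b,c$ but not $a$. Their survival would give both $s_{a,b}>s_{b,c}$ and $s_{b,c}>s_{a,b}$. ∎

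For the lower bounds, define the *base instance* by $s_{i,j}=\min(i,j)$. Its clusters are the singletons and the suffixes $[i,N]$.

Let $c\ge a+2$ and $M\ge4$. To *plant* the interval $[a,c]$, choose a sign $\sigma=\pm1$ and offsets $\theta_b\in[2,M]$ for $a<b<c$. Overwrite the entries inside $[a,c]$ by
$$s_{a,c}=N,\quad s_{a,b}=N+\theta_b+\sigma,\quad s_{b,c}=N+\theta_b-\sigma,\quad s_{b,b'}=N+M+\min(b,b'),$$
where $b,b'\in[a+1,c-1]$. In the tree, delete the non-singleton suffixes that start in $[a+1,c]$. Then add $[a,c]$, the suffixes of $[a+1,c-1]$, and the *signed cluster*. The signed cluster is $[a,c-1]$ if $\sigma=1$ and $[a+1,c]$ if $\sigma=-1$.

**Proposition 3:** Planting pairwise disjoint intervals gives a binary instance. If $G$ does not bridge $(a,c)$, there are two plantings of $[a,c]$ that agree on $G$ and that no single tree resolves.

*Proof:* The tree is binary by construction. A retained suffix $[i,N]$ splits no planted interval. Its internal entries are therefore at least $i$, and the entries leaving it are less than $i$.

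Entries inside a planted interval are at least $N$, and entries leaving it are less than $N$. Within it, the entries $s_{b,b'}$ are the largest and follow the base pattern, so the suffixes of $[a+1,c-1]$ are tight. The entry $s_{a,c}$ is the smallest, and $s_{a,b}-s_{b,c}=2\sigma$ for every $b$. Hence the signed cluster is tight.

If $(a,c)$ is not bridged, then $G$ contains at most one of $\{a,b\}$ and $\{b,c\}$ for each $b$. Put $\theta_b=3-\sigma$ if $\{a,b\}\in G$, and $\theta_b=3+\sigma$ otherwise. The probed values do not depend on $\sigma$, but the two signed clusters cross. ∎

## IV. TOPOLOGY DISCOVERY FROM ONE BATCH

Define the *reach* $\rho(h)$ of host $h$ to be the largest power of two dividing $h$. In the *dyadic graph* $D$, each host $h$ is joined to all other hosts within distance $\rho(h)$.

Every interval has a unique host of greatest reach, which we call its *hub*. Suppose that $h$ is the hub of $[a+1,c-1]$. The numbers $h\pm\rho(h)$ are multiples of $2\rho(h)$, so they lie outside this interval. Thus
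$$h-\rho(h)\le a<h<c\le h+\rho(h),\tag{2}$$
and $D$ bridges $(a,c)$ through $h$.

The ranges $[h-\rho,h+\rho]$ of hosts with the same reach $\rho$ overlap only at their endpoints. These hosts therefore contribute at most $N-1$ edges in total. There are $\lfloor\log N\rfloor+1$ reaches, and each pair $\{i,i+1\}$ is contributed by both of its ends. Hence $|D|\le(N-1)\lfloor\log N\rfloor$.

This classical construction is optimal up to a linear term.

**Proposition 4:** There is an absolute constant $C_0$ with the following property. If $G$ is a graph on $[1,n]$ in which every pair $(a,c)$ with $c\ge a+2$ is an edge or is bridged, then $|G|\ge n\log n-C_0n$.

*Proof:* See Appendix A. ∎

**Theorem 1:** For a fixed set $G$ of pairs, the following are equivalent.

(a) The values on $G$ suffice to resolve every instance.

(b) The values on $G$ suffice to resolve every binary instance.

(c) $G$ bridges every pair $(a,c)$ with $c\ge a+2$.

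The smallest such set has between $N\log N-C_0N$ and $(N-1)\lfloor\log N\rfloor$ pairs.

*Proof:* Clearly (a) implies (b), and (b) implies (c) by Proposition 3. Under (c), Proposition 2 shows that the surviving intervals include all clusters and that no two of them cross. They form a tree that resolves the instance, which gives (a). The size bounds come from Proposition 4 and the graph $D$. ∎

## V. PILOT-BASED TOPOLOGY DISCOVERY

By Proposition 2(ii), a pair $(a,c)$ needs a bridge only if the interval between $a$ and $c$ survives the probes already made. We therefore probe a thin part of $D$ first and use it to discard most of the rest. The pilot will leave each host with only a few relevant hubs of large reach, on average.

Fix a power of two $L\ge1$. For a reach $\rho=L2^j$ with $j\ge0$, define the *spacing*
$$g(\rho)=L2^{\lceil j/2\rceil}.$$
The spacing divides $\rho$.

---

**Algorithm 1 – Two-Batch Topology Discovery – PILOTTOPO($L$)**

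**Given:** Hosts $1,\dots,N$ in a DFS ordering, and a power of two $L$.

**Main Body:**

1. *Pilot.* Probe each host $h$ with $\rho(h)\ge L$ against every other host $x$ such that $|x-h|\le\rho(h)$ and $g(\rho(h))$ divides $x$.
2. *Final batch.* Consider each pair of hosts $(a,c)$ with $c\ge a+2$ such that $[a+1,c-1]$ survives the pilot. Let $h$ be the hub of that interval, and request $\{a,h\}$ and $\{h,c\}$. Probe all requested pairs that have not yet been probed.

**Output:** The intervals that survive the union of the two batches.

---

**Theorem 2:** PILOTTOPO($L$) resolves every instance. Its pilot has at most $3N/L$ probes, and its final batch has at most $N\log L+(6-2/L)N$. In particular:

(a) two batches with at most $7N$ probes in total suffice;

(b) for $1\le m\le N$, a fixed pilot of at most $m$ probes and a final batch of at most $N\log(N/m)+9N$ probes suffice.

*Proof:* The output contains every cluster. If two output intervals crossed, their intersection would survive the pilot by Proposition 2(ii). Step 2 would then bridge the two hosts just outside the intersection, contradicting Proposition 2(iii). So the output resolves the instance.

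*The pilot.* Fix a reach $\rho\ge L$ with spacing $g$. Associate a pilot probe $\{h,x\}$ with the segment of length $g$ that starts at $x$ and runs toward $h$. These segments lie between $1$ and $N$ and have disjoint interiors, so there are at most $N/g$ of them. The total is at most
$$\frac NL\sum_{j\ge0}2^{-\lceil j/2\rceil}=\frac{3N}L.$$

*The final batch.* Call $(a,h)$ a left request and $(h,c)$ a right request. Among the left requests of a given $a$, the one with the farthest hub is *last* and the others are *early*. Classify the right requests of a given $c$ in the same way.

There are at most $2N$ last requests. By (2) and the count for $D$, at most $N\log L$ requests have a hub of reach less than $L$. It remains to count the early requests at a hub $h$ of reach $\rho\ge L$ and spacing $g$.

Let $(a,h)$ be an early left request. Then two intervals starting at $a+1$ survive the pilot:

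- An interval $I_a$ has hub $h$. By (2), it does not contain $h+\rho$.
- An interval $J_a$ has a hub $h'>h$. It contains $h$, so $\rho(h')>\rho$. All integers strictly between $h$ and $h+\rho$ have reach less than $\rho$. Thus $h'\ge h+\rho$, and $J_a$ contains $h+\rho$.

In particular, $h+\rho$ is a host and $\{h,h+\rho\}$ belongs to the pilot.

Suppose that $(a,h)$ and $(a',h)$ are both early, and that some multiple $x$ of $g$ satisfies $a<x\le a'$. By (2), the pilot also contains $\{h,x\}$. The survivor $I_a$ contains $x$ and $h$ but not $h+\rho$. The survivor $J_{a'}$ contains $h$ and $h+\rho$ but not $x$. Therefore
$$s_{h,x}>s_{h,h+\rho}>s_{h,x},$$
which is impossible.

Hence all hosts making early left requests at $h$ lie in a single block $[kg,kg+g-1]$. A request from $kg$ was already probed in the pilot, so at most $g-1$ new probes are needed. Moreover, $h+\rho$ is a multiple of $2\rho$ in $[1,N]$. At most $N/(2\rho)$ hubs of reach $\rho$ therefore receive early left requests.

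The mirror argument, with $h-\rho$ in place of $h+\rho$, bounds the early right requests. Together, these two kinds of early request cost at most
$$N\sum_{j\ge0}\frac{g(L2^j)-1}{L2^j}=N\sum_{j\ge0}\Big(2^{-\lfloor j/2\rfloor}-\frac{2^{-j}}L\Big)=\Big(4-\frac2L\Big)N.$$
Adding the three counts gives the bound on the final batch.

For (a), take $L=1$. For (b), take the least power of two $L\ge3N/m$, so that $\log L<\log(N/m)+3$. ∎

Choosing the pilot adaptively cannot improve this trade-off by more than a linear term.

**Theorem 3:** Let $1\le m\le N$. Suppose that a deterministic procedure resolves every binary instance using at most $m$ adaptive probes followed by one batch. On some binary instance, that batch has at least $N\log(N/m)-O(N)$ probes. The implied constant is absolute.

*Proof:* The claim is trivial for $m\ge N/4$, so assume $m<N/4$. Run the procedure on the base instance, and let $G$ be the set of all pairs it probes. The hosts that occur in no pilot probe form at most $2m+1\le3m$ maximal intervals. Let their sizes be $n_1,n_2,\dots$, with sum $n\ge N-2m\ge N/2$.

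Let $[a,c]$, with $c\ge a+2$, lie in one of these intervals. Planting it changes no answer in the pilot, so the procedure still probes exactly $G$. By Proposition 3, $G$ must bridge $(a,c)$, and the bridge belongs to the final batch. By Proposition 4 and convexity, that batch has size at least
$$\sum_i n_i\log n_i-C_0N\ \ge\ n\log\frac n{3m}-C_0N\ \ge\ (N-2m)\log\frac Nm-(C_0+3)N.$$
Finally, $m\log(N/m)\le N$. ∎

A randomized procedure need not bridge every pair, since it only has to succeed with good probability on each fixed instance. The leading term is nevertheless unchanged.

**Theorem 4:** Fix $0<\varepsilon<1$, and let $1\le m=o(N)$. Suppose that a randomized procedure always makes at most $m$ adaptive probes, followed by one batch of at most $(1-\varepsilon)N\log(N/m)$ probes. Then its worst-case probability of resolving a binary instance tends to zero as $N\to\infty$.

*Proof:* See Appendix B. ∎

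The case $m=1$ covers randomized procedures with a single batch.

## VI. SEQUENTIAL TOPOLOGY DISCOVERY

If probes may be made one at a time, ORDEREDTOPO can be repaired with at most one fresh probe per merge. The fresh probe ensures that successive similarities in the list always share a host.

---

**Algorithm 2 – Sequential Topology Discovery – REPROBETOPO**

**Given:** Hosts $1,\dots,N$ in a DFS ordering.

**Main Body:** Start with singleton blocks, each represented by its host, and probe the neighboring pairs. While there are $k\ge2$ blocks $B_1,\dots,B_k$ with representatives $r_1<\dots<r_k$:

1. Choose $i$ maximizing $s_{r_i,r_{i+1}}$, and merge $B_i$ with $B_{i+1}$.
2. Represent the new block by $r_2$ if $i=1$, and by $r_i$ otherwise.
3. If $1<i<k-1$, probe $\{r_i,r_{i+2}\}$. Then renumber the blocks.

**Output:** All blocks formed, including the singletons.

---

**Theorem 5:** REPROBETOPO resolves every instance with at most $2N-4$ probes. Every deterministic procedure needs $2N-4$ probes in the worst case, even if each node is known to have at most three children.

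*Proof:* *Upper bound.* Step 3 makes a probe only when $k\ge4$, so the total is at most $(N-1)+(N-3)$.

We claim that no cluster ever crosses a block. Suppose that this first fails when a cluster $C$ crosses the new block $B_i\cup B_{i+1}$. Then $C$ is a union of at least two old blocks, and it includes exactly one of $B_i$ and $B_{i+1}$. Say it includes $B_i$; the other case is symmetric. Being an interval, it also includes $B_{i-1}$. By (1), $s_{r_{i-1},r_i}>s_{r_i,r_{i+1}}$, contrary to the choice of $i$.

The output is thus a binary tree crossed by no cluster, so it contains $T$.

*Lower bound.* List the hosts outward from the middle:
$$v_1=\lceil N/2\rceil,\quad v_2=v_1+1,\quad v_3=v_1-1,\quad v_4=v_1+2,\quad\dots$$
Put $Z_k=\{v_1,\dots,v_k\}$, and set $s_{v_i,v_j}=-j-i/N$ for $i<j$. Entries inside $Z_k$ exceed $-k-1$, and entries leaving it are below $-k-1$. The intervals $Z_k$ and the singletons therefore form a binary instance. Let $G$ be the set of pairs that a correct procedure probes on it. Changing unprobed entries does not change the output, which contains every $Z_k$.

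First, $G$ contains $\{v_i,v_{i+2}\}$ for every $i\le N-2$. Otherwise, raise this entry to $0$. The two hosts are neighbors and now form a tight interval. Each $Z_j$ with $j\notin\{i,i+1\}$ remains tight. This gives an instance with at most three children per node. Its cluster $\{v_i,v_{i+2}\}$ crosses $Z_{i+1}$, so the procedure fails on it.

Second, for $2\le k\le N-1$, some $v_i$ with $i<k$ is adjacent in $G$ to both $v_k$ and $v_{k+1}$. Suppose not, and let $\eta=1/(2N)$. For each $i<k$, change one unprobed entry, by setting either
$$s_{v_i,v_{k+1}}:=s_{v_i,v_k}+\eta\qquad\text{or}\qquad s_{v_i,v_k}:=s_{v_i,v_{k+1}}-\eta.$$
The changed entries stay in $(-k-2,-k)$, so every $Z_j$ with $j\ne k$ remains tight. For every $i<k$, the entry $s_{v_i,v_{k+1}}$ now exceeds both $s_{v_i,v_k}$ and $s_{v_k,v_{k+1}}$. Together with the tightness of $Z_{k-1}$ and $Z_{k+1}$, this makes the interval $Z_{k-1}\cup\{v_{k+1}\}$ tight. It crosses $Z_k$. Substituting it for $Z_k$ gives a binary instance on which the procedure fails.

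For each of these $N-2$ values of $k$, choose one such common neighbor. Suppose that $v_i$ is chosen $t_i$ times, so that $\sum_{i\le N-2}t_i=N-2$. If $t_i\ge1$, then $v_i$ has at least $t_i+1$ neighbors $v_j$ with $j>i$, because $t_i$ distinct pairs $\{k,k+1\}$ cover at least $t_i+1$ indices. If $t_i=0$, the first claim gives the same bound. Hence
$$|G|\ge\sum_{i=1}^{N-2}(t_i+1)=2N-4.\qquad∎$$

The monotonic method of [1] calls ORDEREDTOPO as its last step. REPROBETOPO can replace that step at a cost of at most $N-3$ extra probes. We make no claim here about the stage that finds the ordering.

## VII. COMPARISON OF PROBING SCHEDULES

Table I collects the deterministic worst-case bounds. Every upper bound holds for trees of arbitrary shape and degree. We have not evaluated the procedures on measured data.

**TABLE I.** Probes needed under the Monotonic Condition, given a DFS ordering

| Schedule | Upper bound | Lower bound | Lower bound holds for |
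|---|---|---|---|
| One batch | $(N-1)\lfloor\log N\rfloor$ | $N\log N-O(N)$ | binary trees |
| Final batch after $m\le N$ probes | $N\log(N/m)+9N$ | $N\log(N/m)-O(N)$ | binary trees |
| Two batches, in total | $7N$ | $2N-4$ | at most three children |
| Fully adaptive | $2N-4$ | $2N-4$ | at most three children |

Under the $\delta$-Margin Condition, one batch of $N-1$ probes suffices. Giving up the margin therefore multiplies this cost by about $\log N$ if all pairs must be chosen in advance. It multiplies the cost by only a constant if the results may be inspected once. PILOTTOPO probes only edges of $D$, so it never costs more than the dyadic one-batch design.

## VIII. CONCLUSIONS / FUTURE WORK

Under the Monotonic Condition, a DFS ordering reduces topology discovery to a linear number of probes only if some adaptivity remains. A fixed design must bridge every non-neighboring pair, which takes $N\log N-O(N)$ probes. A second batch brings the cost within a constant factor of the fully adaptive optimum. Smaller pilots interpolate between these two cases, with a deterministic cost determined up to $O(N)$.

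Two constants remain open. The best coefficient of $N$ for two deterministic batches lies between 2 and 7. The lower bound in Theorem 5 uses a node with three children, so the adaptive optimum may be smaller when the tree is known to be binary. It would also be useful to limit the load on individual hosts, since a single hub may take part in a constant fraction of the probes of PILOTTOPO.

## IX. APPENDIX

### A. Proof of Proposition 4

Let $f(n)$ be the least number of edges in a graph with the stated property, with $f(0)=0$. The dyadic graph shows that $f(n)\le n\log n$. The property passes to the subgraph induced on any interval.

Take an optimal graph on $n\ge2$ hosts, and put $K=n^{1/3}$. Call a host *heavy* if its degree exceeds $K$, and *light* otherwise. There are at most $2n^{2/3}\log n$ heavy hosts.

Let $p\in[1,n]$ be the largest position such that every light host $a<p$ has a heavy neighbor in $[p,n]$. Such a position exists, since $p=1$ qualifies. We claim that all but at most $3K^2$ light hosts $c>p$ have a heavy neighbor in $[1,p]$.

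This is vacuous if $p=n$. Otherwise, by maximality, some light host $a\le p$ has no heavy neighbor in $[p+1,n]$. Let $c>p$ have no heavy neighbor in $[1,p]$. Then no heavy host is adjacent to both $a$ and $c$. So $c$ is $a+1$, a neighbor of $a$, or a neighbor of a light neighbor of $a$. There are at most $1+K+K^2\le3K^2$ such hosts, which proves the claim.

Thus all but $3K^2$ light hosts other than $p$ have an edge to a heavy host that lies inside neither $[1,p-1]$ nor $[p+1,n]$. These edges are distinct, because each has exactly one light end. With $x=p-1$ and $y=n-p$, we obtain
$$f(n)\ge f(x)+f(y)+(n-1)-O(n^{2/3}\log n).$$

Let $d(n)=n\log n-f(n)$, with $d(0)=0$, and let $H$ be the binary entropy function. Since $x+y=n-1$,
$$n\log n-x\log x-y\log y=(n-1)H\Big(\frac x{n-1}\Big)+O(\log n).$$
Hence there is an absolute constant $n_0\ge2$ such that, for $n\ge n_0$,
$$d(n)\le d(x)+d(y)-(n-1)\Big(1-H\Big(\frac x{n-1}\Big)\Big)+0.1\,(n-1)^{3/4}.\tag{3}$$

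Put $C_0=1+\log n_0$. We prove by induction that $d(n)\le C_0n-n^{3/4}$. For $n<n_0$, this follows from $d(n)\le n\log n_0$. For $n\ge n_0$ there are two cases.

- Suppose $\min(x,y)<(n-1)/4$. Since $1-H(1/4)>0.18$, the last two terms of (3) have a negative sum. Also $x^{3/4}+y^{3/4}\ge(n-1)^{3/4}$.
- Suppose $\min(x,y)\ge(n-1)/4$. Concavity gives $x^{3/4}+y^{3/4}\ge1.15\,(n-1)^{3/4}$. This absorbs the last term of (3), and the entropy term is nonpositive.

In both cases, the induction hypothesis gives
$$d(n)\le C_0(n-1)-(n-1)^{3/4}\le C_0n-n^{3/4}.\qquad∎$$

### B. Proof of Theorem 4

We give a distribution on binary instances against which every deterministic procedure with the stated budgets has small success probability. The randomized case follows by fixing the coins and averaging.

Put $L=\lfloor(N/m)^{1-\varepsilon/2}\rfloor$, so that $L\to\infty$ and $mL/N\to0$. Give each pair $(a,c)$ with $2\le c-a\le L$ the weight $1/(c-a)$. The total weight is
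$$W=\sum_{d=2}^L\frac{N-d}d=(1+o(1))N\ln L.$$

Fix an integer $k$. Draw $k$ pairs independently, with probabilities proportional to their weights. If the corresponding intervals are disjoint, plant them with $M=N^2+2$, independent uniform signs, and independent offsets uniform on $[2,M]$. Otherwise use the base instance.

Fix a deterministic procedure, and let $G$ be the set of pairs it probes on the base instance. Since $(1-\varepsilon)/(1-\varepsilon/2)\le1-\varepsilon/2$,
$$|G|\le(1-\varepsilon/2+o(1))\,N\log L.$$

*A constant fraction of the weight is unbridged.* Call a host heavy if its degree in $G$ exceeds $K=\ln^2L$, and light otherwise. There are $O(N/\ln L)$ heavy hosts. Every bridged pair is of at least one of three kinds.

1. It has a heavy end. The pairs at any one host weigh at most $2\ln L$, so these pairs weigh $O(N)$ in total.
2. It has light ends and a light bridging host. Each $a$ has at most $K^2$ such partners $c$. These pairs weigh at most $N(1+\ln K^2)=O(N\ln\ln L)$.
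3. It has light ends and a heavy bridging host $b$. Suppose that $b$ has $x\ge1$ light neighbors on its left and $y\ge1$ on its right. The $i$th nearest on the left and the $j$th nearest on the right are at least $i+j$ apart. The pairs of this kind bridged by $b$ therefore weigh at most
$$\sum_{i=1}^x\sum_{j=1}^y\frac1{i+j}\le\int_0^x\!\!\int_0^y\frac{dv\,du}{u+v}=(x+y)\ln(x+y)-x\ln x-y\ln y\le(x+y)\ln2.$$
Each edge between a light and a heavy host is counted for at most one $b$. The total is thus at most $|G|\ln2$.

The bridged weight is at most $(1-\varepsilon/2+o(1))W$. For large $N$, each sampled pair is therefore unbridged with probability at least $\varepsilon/3$. If $U$ is the number of unbridged samples, then
$$\mathbb E\,2^{-U}\le(1-\varepsilon/6)^k.$$

*The pilot misses the planted intervals.* A given host lies in a given sampled interval with probability at most $2L/W=O(L/N)$. The pilot on the base instance involves at most $2m$ hosts. Two intervals meet only if one contains an endpoint of the other. So, with probability $1-o(1)$, the sampled intervals are disjoint and avoid all these hosts. On that event, the pilot receives the base answers and the procedure probes exactly $G$.

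*Unbridged signs must be guessed.* Condition on such a choice of intervals, and on the signs and offsets of the bridged ones. For each interior host $b$ of an unbridged interval, the procedure sees at most one of $N+\theta_b+\sigma$ and $N+\theta_b-\sigma$. Changing $\sigma$ shifts this uniform variable by 2, which changes its law by $2/N^2$ in total variation.

There are at most $N$ such hosts. The laws of the observations under any two choices of the $U$ remaining signs therefore differ by at most $2/N$. An output tree resolves at most one of these $2^U$ choices, because opposite signed clusters cross. The conditional success probability is thus at most $2^{-U}+2/N$.

The overall success probability is at most $(1-\varepsilon/6)^k+o(1)$, uniformly over procedures. Since $k$ was arbitrary, the theorem follows. ∎
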